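\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Complexity of Approximating the Antiferromagnetic Ising\\
Partition Function as Degree and Temperature Vary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galanis, \v{S}tefankovi\v{c} and Vigoda, and independently Sly and Sun, proved that the partition function of the antiferromagnetic Ising model is hard to approximate at every fixed degree and fixed temperature in the tree non-uniqueness region. We quantify this hardness for the model without external field, allowing both parameters to depend on the number $n$ of vertices.

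Let the maximum degree be $d+1$, let $\theta$ be the hyperbolic tangent of the inverse temperature, and suppose that $d\theta>1$. Put $\kappa=\min\{(d\theta-1)^2,\,d\theta^2,\,1\}$. For $d$ up to a small constant multiple of $n$, we give a randomized reduction that embeds gap instances of Max-Cut with $\Omega(n\kappa)$ vertices into $n$-vertex Ising instances. We also give a randomized approximation scheme whose running time is $\exp(O(n\kappa\log d))$ times a polynomial. All constants are absolute. Hence, when $n\kappa$ grows as a power of $n$, the optimal running time is $\exp((n\kappa)^{1+o(1)})$, unless 3SAT admits a fixed power saving in the exponent. In particular, unless $NP=RP$, the critical window on bounded-degree graphs has width $n^{-1/2+o(1)}$. This answers, for the zero-field Ising model, a question of Galanis, \v{S}tefankovi\v{c} and Vigoda (2026). Our gadgets are analyzed by correlation inequalities, with no second moment calculation for the partition function.
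\end{abstract}

\section{Introduction}

For antiferromagnetic 2-spin systems, approximate counting turns from easy to hard at the uniqueness threshold of the infinite regular tree. This dichotomy concerns fixed parameters, and it does not distinguish one point of the hard region from another. In this paper we measure how hard each point is for the Ising model.

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree at most $\Delta\ge3$. For $\sigma\in\{-1,+1\}^V$, let $m(\sigma)$ count the edges whose endpoints have equal spins. The antiferromagnetic Ising model with edge activity $B\in(0,1)$ and no external field has partition function
\[Z_G(B)=\sum_\sigma B^{m(\sigma)}.\]
Throughout the paper we write
\[d=\Delta-1,\qquad B=e^{-2\beta},\qquad \theta=\tanh\beta=\frac{1-B}{1+B},\qquad \delta=d\theta-1.\]
The non-uniqueness region of the infinite $\Delta$-regular tree $\mathbb T_\Delta$ is $B<(\Delta-2)/\Delta$, that is, $\delta>0$.

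For fixed $\Delta$ and $B$ the picture is complete. When $\delta<0$, Sinclair, Srivastava and Thurley \cite{SST} gave an FPTAS based on the method of Weitz \cite{Weitz}. When $\delta=0$, an FPRAS follows from the work of Chen, Chen, Yin and Zhang \cite{CCYZ}. When $\delta>0$, Galanis, \v{S}tefankovi\v{c} and Vigoda \cite[Theorem 2]{GSV}, building on Sly \cite{Sly}, proved that there is no FPRAS unless $NP=RP$. Sly and Sun \cite{SS} independently excluded approximation within a factor $e^{cn}$ for some $c=c(\Delta,B)>0$.

We show that the difficulty of the problem in the non-uniqueness region is governed by
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\Delta,B):=\min\{\delta^2,\ d\theta^2,\ 1\}.
\end{equation}
Call a sequence $(\Delta_n,B_n)$ \emph{admissible} if it is computable in time $\poly(n)$, $\Delta_n\ge3$, and $B_n$ is a rational number in the non-uniqueness region of $\mathbb T_{\Delta_n}$. Write $\delta_n,\kappa_n$ for the corresponding parameters. Randomized approximation algorithms are required to succeed with probability $3/4$.

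\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Let $(\Delta_n,B_n)$ be admissible, and suppose that $\Delta_n\le cn$ and $n\kappa_n\ge n^{\xi}$ for a fixed $\xi>0$ and all large $n$. Unless $NP=RP$, no randomized polynomial-time algorithm approximates $Z_G(B_n)$ within a factor $\exp(cn\kappa_n)$ on all $n$-vertex graphs of maximum degree at most $\Delta_n$.
\end{theorem}

Constant sequences give \cite[Theorem 2]{GSV} with an exponential factor, whose exponent is now an absolute constant times the explicit quantity $n\kappa$. The next two theorems show that $n\kappa$ is the right scale for the running time.

\begin{theorem}\label{thm:alg}
For $B$ in the non-uniqueness region of $\mathbb T_\Delta$ and $G$ an $n$-vertex graph of maximum degree at most $\Delta$, a randomized algorithm approximates $Z_G(B)$ within a factor $1\pm\eps$ in time
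\[\poly(n,1/\eps)\cdot\exp\Big(O\Big(n\min\Big\{\delta^2,\ d\theta^2\log\Big(2+\frac1{d\theta^2}\Big),\ 1\Big\}\Big)\Big).\]
The constants are absolute. In particular, the exponent is $O(n\kappa\log\Delta)$.
\end{theorem}

\begin{theorem}\label{thm:sat}
Let $c$ be as in Theorem~\ref{thm:hard}. Let $(\Delta_n,B_n)$ be admissible, with $\Delta_n\le cn$ for large $n$ and $n\kappa_n=n^{\xi+o(1)}$, and let $0<\xi'<\xi$. Suppose that $Z_G(B_n)$ can be approximated within a factor $\exp(cn\kappa_n)$ in randomized time $\exp(O(n^{\xi'}))$ on $n$-vertex graphs of maximum degree at most $\Delta_n$. Then 3SAT with $s$ clauses can be solved in randomized time $\exp(s^{\xi'/\xi+o(1)})$.
\end{theorem}

Formula \eqref{eq:kappa} describes three regimes. The exponent grows as $n\delta^2$ until $\delta$ is of order $d^{-1/2}$. It then follows $nd\theta^2$. It reaches order $n$ only when $d\theta^2$ is of order one, which is the scale of the Kesten--Stigum reconstruction threshold. The first regime locates the critical window.

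\begin{corollary}\label{cor:window}
Let $(\Delta_n,B_n)$ be admissible, with $\Delta_n\le n^{1-\xi}$ for a fixed $\xi\in(0,1)$ and all large $n$. Consider $Z_G(B_n)$ on $n$-vertex graphs of maximum degree at most $\Delta_n$. If $\delta_n=O(\sqrt{\log n/n})$, there is an FPRAS. If $\delta_n\ge n^{-1/2+\xi}$ for all large $n$, there is none unless $NP=RP$.
\end{corollary}

Indeed, $d\theta^2>1/d$, so $n\kappa_n\ge n^\xi$ in the second case.

\subsection{Related Results}

Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV26} established a window of width $n^{-1/2+o(1)}$ for dense weighted Ising models under a spectral constraint. They asked for such a window in the sparse Ising and hard-core models.

The closest work to ours is that of Ju, Liu and Yin \cite{JLY}, who answered the hard-core question. At a small relative distance $\delta$ above the threshold, they give an algorithm with exponent $O(n\delta^2/\Delta)$. For every fixed degree, they prove hardness at $\delta=\Theta(n^{-1/2+\xi})$ and a transfer of power savings to SAT. Theorem~\ref{thm:sat} follows their formulation, which does not assume the Exponential Time Hypothesis. Corollary~\ref{cor:window} answers the Ising question. Our lower bounds are moreover uniform in the degree and cover the whole non-uniqueness region, where the other two regimes of \eqref{eq:kappa} appear.

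For ferromagnets, Pei \cite{Pei} proved polynomial mixing in a window of width $\sqrt{\log n/n}$. Koehler, Lee and Risteski \cite{KLR} gave an algorithm for interaction matrices with few large eigenvalues. It yields the middle term of Theorem~\ref{thm:alg} with $\log n$ in place of our logarithm, and our proof of that term is a variant of theirs. The Frobenius norm of the interaction matrix also governs the coarser approximations studied by Jain, Koehler and Risteski \cite{JKR}.

Our results do not cover external fields or the hard-core model. As in \cite{GSV}, and unlike in \cite{SS,JLY}, the hard instances need not be regular. In the middle regime, a factor of up to $\log\Delta$ separates the exponent of the algorithm from the size of the embedded Max-Cut instance.

\section{Proof Outline}\label{sec:outline}

From now on, $H$ is a graph with $N$ vertices and maximum degree at most $3$, and $\MC(H)$ is the size of its maximum cut. An \emph{$\eps$-encoding} of $H$ at activity $B$ is a simple graph $G$ together with numbers $a$ and $b\ge1$ such that
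\[|\log Z_G(B)-a-b\,\MC(H)|\le\eps bN.\]
Theorems~\ref{thm:hard} and~\ref{thm:sat} come from the following unconditional statement.

\begin{theorem}\label{thm:reduction}
For every $\eps\in(0,1)$ there are a constant $C(\eps)$ and a randomized algorithm with the following property. Given $H$, $\Delta\ge3$ and $B$ in the non-uniqueness region of $\mathbb T_\Delta$, it runs in time $\poly(N,\Delta,1/\kappa)$. With probability at least $9/10$ it outputs an $\eps$-encoding of $H$ at activity $B$ with maximum degree at most $\Delta$ and at most $C(\eps)(N/\kappa+\Delta)$ vertices.
\end{theorem}

We use two constructions. In the next two lemmas, ``construct'' means with probability at least $9/10$, in time polynomial in the stated bound on the number of vertices.

\begin{lemma}\label{lem:near}
Fix $\eps\in(0,1)$. If $0<\delta\le1$ and $\beta\le1/\eps$, one can construct an $\eps$-encoding of $H$ with maximum degree at most $\Delta$ and $O_\eps(N(\delta^{-2}+\Delta))$ vertices.
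\end{lemma}

\begin{lemma}\label{lem:far}
For every $\eps\in(0,1)$ there is $C_0\ge2$ with the following property. If a real number $D$ satisfies $\beta D\ge C_0$ and $\beta^2D\le1/C_0$, one can construct an $\eps$-encoding of $H$ with maximum degree at most $D$ and $O_\eps(N/(\beta^2D)+D)$ vertices.
\end{lemma}

Lemma~\ref{lem:near} follows the scheme of \cite{Sly}, in which each vertex of $H$ becomes a random bipartite gadget. As in \cite{GSV26}, we track the total bias of the terminals and do not ask them to be independent. The gadget is only a constant factor larger than the size at which two phases first appear, so we cannot afford even a logarithmic error per gadget.

Three observations replace the moment calculations of \cite{GSV,JLY}. First, in the ferromagnetic model on \emph{every} nearly $\Delta$-regular graph, the endpoints of a random edge keep correlation $\Omega(\delta)$ on average after that edge is deleted. Second, in a random graph a switching turns this into correlation between unrelated terminals. Third, the tree recursion bounds the bias from above, and bounds that match only up to constants are enough: by convexity, there is a range of field strengths in which the gadget acts as a two-valued spin.

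Far from the threshold, separate gadgets would use about $1/\beta$ vertices for each vertex of $H$, which is too many. Lemma~\ref{lem:far} instead sends many edges of $H$ through one dense block, using orthogonal sign patterns.

Section~\ref{sec:ineq} contains the basic inequalities. Sections~\ref{sec:gadget} and~\ref{sec:links} prove Lemma~\ref{lem:near}, and Section~\ref{sec:far} proves Lemma~\ref{lem:far}. The hardness results are deduced in Section~\ref{sec:hard}, and the algorithms are in Section~\ref{sec:alg}. Implied constants without a subscript are absolute. Real numbers are computed to polynomially many bits, and we suppress polynomial dependence on the bit lengths of the parameters.

\section{Tree Recursions and Correlation Inequalities}\label{sec:ineq}

For a symmetric matrix $J$ and a vector $h$, let $\mu_{J,h}(\sigma)\propto\exp(\frac12\sigma^TJ\sigma+h\cdot\sigma)$. Denote its normalizing constant by $Z(J,h)$ and its expectation by $\av{\cdot}_{J,h}$. The diagonal of $J$ does not affect the measure. Since
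\begin{equation}\label{eq:edge}
B^{\mathbf 1[\sigma_u=\sigma_v]}=e^{-\beta}e^{-\beta\sigma_u\sigma_v}=\tfrac{1+B}{2}(1-\theta\sigma_u\sigma_v),
\end{equation}
our model corresponds to $J=-\beta A_G$, where $A_G$ is the adjacency matrix. For a graph $F$, we write $\av{\cdot}_F$ for expectation in the \emph{ferromagnetic} model $\mu_{\beta A_F,0}$. If $F$ is bipartite, flipping the spins on one side exchanges the two models.

We use the following facts about models in which all entries of $J$ and $h$ are nonnegative.
\begin{description}
\item[GKS \cite{Ginibre}.] Every $\av{\prod_{i\in S}\sigma_i}_{J,h}$ is nonnegative and nondecreasing in the entries of $J$ and $h$. If $|J'_{kl}|\le J_{kl}$ for all $k\ne l$, then $|\av{\sigma_i\sigma_j}_{J',0}|\le\av{\sigma_i\sigma_j}_{J,0}$.
\item[GHS \cite{GHS}.] The covariance of $\sigma_i$ and $\sigma_j$ is nonincreasing in the entries of $h\ge0$.
\item[JS \cite{JS}.] There is an FPRAS for $Z(J,h)$. (Nonuniform fields are represented by edges to one extra vertex.)
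\end{description}

The first lemma bounds the response to a change of fields. Its first item is the Ising counterpart of \cite[Lemma 2.2]{JLY}, with a larger change allowed at vertices of low degree.

\begin{lemma}\label{lem:response}
Let $J$ be supported on the edges of a graph of maximum degree at most $\Delta$, with all $|J_{uv}|\le\beta$. Let $h$ be arbitrary.
\begin{enumerate}
\item Let $\rho>0$ satisfy $\delta\le\rho^2$. If $|h_v-h'_v|\le\rho^3+(\Delta-\deg v)\rho/\Delta$ for all $v$, then $|\av{\sigma_v}_{J,h}-\av{\sigma_v}_{J,h'}|\le12\rho$ for all $v$.
\item If $\delta<0$, the covariance matrix of $\mu_{J,h}$ has operator norm at most $2/|\delta|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{Weitz}, $\av{\sigma_v}=\tanh y$, where $y$ is the effective field at the root of the tree of self-avoiding walks from $v$. The effective field at a node is its external field plus a term $\operatorname{artanh}(\tanh J_e\tanh y')$ for each child, where $y'$ is the effective field of the child and $e$ is the connecting edge. Some leaves are pinned, in the same way for $h$ and $h'$.

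The function $\phi(y)=\operatorname{artanh}(\theta\tanh y)$ has derivative
\[\phi'(y)=\frac{\theta}{1+(1-\theta^2)\sinh^2y},\]
which is even and decreasing in $|y|$. The same holds with $|\tanh J_e|\le\theta$ in place of $\theta$. So a change of at most $2z$ at a child changes its term by at most $2\phi(z)$.

For the first item we may assume $\rho\le1/6$, so that $1-\theta^2\ge1/2$. Then $\phi'(y)\le\theta(1-y^2/3)$ on $[0,1]$, and
\[d\,\phi(4\rho)\le(1+\rho^2)\,4\rho\,(1-16\rho^2/9)\le4\rho-\rho^3.\]
Put $x=(4\rho-\rho^3)/d\ge\rho/\Delta$. We claim that the term of every non-root node changes by at most $2x$. An unpinned non-root copy of $w$ has $\deg w-1$ children. By induction, its effective field changes by at most $2(\rho^3+dx)=8\rho$, and so its term changes by at most $2\phi(4\rho)\le2x$. At the root, the change is at most $2(\rho^3+\Delta x)\le12\rho$.

For the second item, use only $\phi'\le\theta$. Changing every field by at most $s$ changes the effective field at the root by at most $s+\Delta\theta s/(1-d\theta)\le2s/|\delta|$. Letting $s\to0$ bounds the absolute row sums of the covariance matrix by $2/|\delta|$.
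\end{proof}

The next lemma is where non-uniqueness enters. It needs no girth or expansion assumption.

\begin{lemma}\label{lem:cavity}
Let $0<\delta\le1$. Let $F$ be a simple graph with $M$ vertices, maximum degree at most $\Delta$, and at least $(1-\delta/8)\Delta M/2$ edges. For an edge $e=uw$ put $c_e=\av{\sigma_u\sigma_w}_{F-e}$. Then the average of $c_e$ over the edges of $F$ is at least $\delta/100$.
\end{lemma}

\begin{proof}
Let $S=\sum_z\sigma_z$ and $\chi_u=\av{\sigma_uS}_F\ge1$. Let $F_u$ be $F$ with all edges at $u$ deleted, and put $W_u=\av{\prod_{w\sim u}(1+\theta\sigma_u\sigma_w)}_{F_u}$. Expand the product below and keep only its linear terms, the others being nonnegative by GKS. This gives
\begin{equation}\label{eq:c1}
W_u\chi_u=\Big\langle\sigma_uS\prod_{w\sim u}(1+\theta\sigma_u\sigma_w)\Big\rangle_{F_u}\ge\theta\sum_{w\sim u}\av{\sigma_wS}_{F_u}.
\end{equation}

Fix $e=uw$. By spin-flip symmetry, $\av{\sigma_w\sigma_z}_{F-e}-c_e\av{\sigma_u\sigma_z}_{F-e}$ is the covariance of $\sigma_w$ and $\sigma_z$ in $F-e$ conditioned on $\sigma_u=+1$. The conditioning amounts to removing $u$ and placing nonnegative fields on its neighbors. By GHS, this covariance is at most $\av{\sigma_w\sigma_z}_{F_u}$; for $z=u$ both quantities vanish. Sum over $z$ and use $\av{\sigma_uS}_{F-e}\le\chi_u$ to get
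\begin{equation}\label{eq:c2}
\av{\sigma_wS}_{F_u}\ge\av{\sigma_wS}_{F-e}-c_e\chi_u.
\end{equation}
Restoring $e$ gives $(1+\theta c_e)\chi_w=\av{\sigma_wS}_{F-e}+\theta\av{\sigma_uS}_{F-e}$, and likewise with $u$ and $w$ exchanged. Hence
\begin{equation}\label{eq:c3}
(1-\theta^2)\av{\sigma_wS}_{F-e}=(1+\theta c_e)(\chi_w-\theta\chi_u)\ge\chi_w-\theta\chi_u,
\end{equation}
where the inequality holds because the left side and $c_e$ are nonnegative. Together, \eqref{eq:c1}--\eqref{eq:c3} yield
\[W_u+\theta\sum_{e\ni u}c_e\ge\frac{\theta}{1-\theta^2}\sum_{w\sim u}\Big(\frac{\chi_w}{\chi_u}-\theta\Big).\]

Now sum over $u$. Since $\chi_w/\chi_u+\chi_u/\chi_w\ge2$, the right sides add up to at least
\[\frac{2\theta|E(F)|}{1+\theta}\ge M\Big(1-\frac\delta8\Big)\Big(1+\frac{\delta}{1+\theta}\Big)\ge M\Big(1+\frac\delta4\Big).\]
For the left sides, restore the edges at $u$ one at a time. By GKS, $W_u\le\prod_{e\ni u}(1+\theta c_e)$. This is at most $1+7\theta\sum_{e\ni u}c_e$, because $\theta\Delta\le3$ and $e^y\le1+7y$ on $[0,3]$. We conclude that $16\theta\sum_ec_e\ge M\delta/4$. As $|E(F)|\le\Delta M/2$, the average of $c_e$ is at least $\delta/(32\theta\Delta)\ge\delta/96$.
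\end{proof}

\section{The Gadget}\label{sec:gadget}

In this section and the next, $0<\delta\le1$. Let $K\ge1$, $T=\lceil K\Delta/\delta\rceil$ and $c_0=1/2000$. Consider a simple bipartite graph $F$ of maximum degree at most $\Delta$, together with a list $u_1,\dots,u_T$ of vertices on its left side. The positions in the list are called \emph{terminals}; several terminals may sit at one vertex. Define
\[X=\frac1{T\sqrt\delta}\sum_{i=1}^T\sigma_{u_i},\qquad\psi(s)=\log\av{e^{sX}}_F.\]
We call $F$ a \emph{$K$-gadget} if each vertex $v$ carries at most $\min\{\Delta-\deg v,\sqrt T\}$ terminals and $\psi(1)\ge c_0$.

The function $\psi$ is even and convex, with $\psi(0)=0$. Every $K$-gadget satisfies
\begin{equation}\label{eq:psi}
\psi'(s)\le12\max\{1,s/K\}\qquad(s\ge0).
\end{equation}
Indeed, tilting by $e^{sX}$ adds a field of at most $s\sqrt\delta/(K\Delta)$ per terminal, so Lemma~\ref{lem:response} applies with $\rho=\sqrt\delta\max\{1,s/K\}$.

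\subsection{Construction}

\begin{lemma}\label{lem:gadget}
There is an absolute constant $K_0$ such that, for $K\ge K_0$, a $K$-gadget with $O(K\delta^{-2}+\Delta)$ vertices can be found with probability $0.99$ in time polynomial in this bound.
\end{lemma}

\begin{proof}
Let $m=\lceil16\max\{K/\delta^2,\Delta\}\rceil$, so that $T\le\delta m\Delta/8\le m^2/128$. Take a uniformly random simple $\Delta$-regular bipartite graph $F^*$ with $m$ vertices on each side. Choose a uniformly random sequence of distinct edges $e_i=u_iv_i$, $1\le i\le T$, with $u_i$ on the left. Let $F$ be $F^*$ with these edges deleted. Each vertex $v$ then carries at most $\Delta-\deg_Fv$ terminals.

Given $F^*$ and $e_2,\dots,e_T$, the edge $e_1$ is uniform in $F+e_1$. Lemma~\ref{lem:cavity} applied to $F+e_1$ therefore gives
\[\E\av{\sigma_{u_1}\sigma_{v_1}}_F\ge\delta/100.\]

For $j\ge2$, let $I_j$ be the indicator that neither $u_1v_j$ nor $u_jv_1$ is an edge of $F^*$. When $I_j=1$, replace $e_1,e_j$ by $u_1v_j,u_jv_1$, both in $F^*$ and in the sequence. This standard switching is an involution on the outcomes with $I_j=1$, and it leaves $F$ unchanged. Hence
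\[\E\big[I_j\av{\sigma_{u_1}\sigma_{v_j}}_F\big]=\E\big[I_j\av{\sigma_{u_1}\sigma_{v_1}}_F\big].\]
Given $F^*$ and $e_1$, at most $2\Delta^2\le m\Delta/8$ edges of $F^*$, among them $e_1$, meet a neighbor of $u_1$ or of $v_1$. So the number of $j\ge2$ with $I_j=0$ is hypergeometric, with mean and variance at most $T/8$. By Chebyshev's inequality, $\sum_jI_j\ge T/2$ except with probability $2/T$. All correlations lie in $[0,1]$, so for $K\ge200$,
\[\frac1T\sum_{j=1}^T\E\av{\sigma_{u_1}\sigma_{v_j}}_F\ge\frac12\Big(\frac\delta{100}-\frac2T\Big)\ge\frac\delta{300}.\]

Let $X'$ be the analogue of $X$ for $v_1,\dots,v_T$. By exchangeability, $\E\av{XX'}_F\ge1/300$. The two sides play symmetric roles and $2XX'\le X^2+X'^2$, so $\E\av{X^2}_F\ge1/300$. Now $e^{\psi(1)}-1\ge\av{X^2}_F/2$. Also $\psi(1)\le12$ always, since \eqref{eq:psi} used only the bound $\Delta-\deg v$ on the number of terminals. Thus $e^{\psi(1)}-1\ge1/1200$, and hence $\psi(1)\ge1/1201$, with probability at least $p_0:=e^{-12}/1200$.

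Put $q=\lfloor\sqrt T\rfloor$. The probability that some vertex carries more than $q$ terminals is at most
\[m\binom T{q+1}m^{-q-1}\le T\Big(\frac{eT}{qm}\Big)^q\le T2^{-q},\]
which is below $p_0/2$ when $K_0$ is large.

Finally, $F^*$ can be sampled almost uniformly in polynomial time \cite{JSV}, and $\psi(1)$ can be estimated within $10^{-4}$ by JS. A constant number of trials therefore finds a $K$-gadget with probability $0.99$.
\end{proof}

\subsection{The Gadget as a Two-Valued Spin}

Take one copy of a $K$-gadget for each vertex $v$ of $H$, and let $X_v$ be its copy of $X$. Write $\av{\cdot}$ for expectation when the copies are independent. Let
\[\opt=\max_{x\in\{\pm1\}^{V(H)}}\Big(-\sum_{uv\in E(H)}x_ux_v\Big)=2\,\MC(H)-|E(H)|\in[0,3N/2].\]

\begin{lemma}\label{lem:spin}
For every $\eta\in(0,1/2]$ there is $K\ge K_0$ with the following property. From a $K$-gadget one can compute, in polynomial time and with probability $0.99$, numbers $\Lambda\in[1/\eta,\eta^4K]$ and $\hat\alpha\ge c_0$ such that
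\begin{align}
\log\av{e^{5\Lambda X^2}}_F&=O(\Lambda),\label{eq:mgf}\\
\log Y&=\Lambda\hat\alpha^2\,\opt+O(\eta\Lambda N),\quad\text{where }Y:=\Big\langle\exp\Big(-\Lambda\sum_{uv\in E(H)}X_uX_v\Big)\Big\rangle.\label{eq:Y}
\end{align}
\end{lemma}

\begin{proof}
Let $R=\lceil480/\eta\rceil$, $j_0=\lceil12/\eta\rceil$ and $K=\max\{K_0,\eta^{-4}R^{j_0}\}$. The function $\psi(s)/s$ is nondecreasing, and on $[1,K]$ its values lie in $[c_0,12]$. So it grows by at most $\eta$ on one of the intervals $[R^j,R^{j+1}]$ with $0\le j<j_0$. Estimating it within $\eta/2$ at the endpoints by JS, we find one such interval $[s_1,s_2]$ on which it grows by at most $3\eta$. Put
\[\alpha=\psi(s_2)/s_2,\qquad\Lambda=s_2/480,\]
and let $\hat\alpha\ge c_0$ be an estimate of $\alpha$ within $\eta/2$. Note that $1\le s_1\le\eta\Lambda$. It suffices to prove \eqref{eq:Y} with $\alpha$ in place of $\hat\alpha$.

For $\alpha\le x\le24$, Chernoff's bound at $s_2$ gives $\Pr(|X|\ge x)\le2e^{-s_2(x-\alpha)}$. For $x\ge24$, take $s=s_2x/24$. Then $\psi(s)\le sx/2$ by \eqref{eq:psi}, so $\Pr(|X|\ge x)\le2e^{-s_2x^2/48}$. In both cases the bound is at most $2e^{-10\Lambda(x^2-\alpha^2)}$. Integrating,
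\begin{equation}\label{eq:tail}
\big\langle\exp\big(5\Lambda(X^2-\alpha^2)_+\big)\big\rangle_F\le3,
\end{equation}
which implies \eqref{eq:mgf}.

Let $\tilde X_v$ be the point of $[-\alpha,\alpha]$ nearest to $X_v$. Then
\[-X_uX_v\le-\tilde X_u\tilde X_v+\tfrac12(X_u^2-\alpha^2)_++\tfrac12(X_v^2-\alpha^2)_+.\]
By multilinearity, $-\sum_{uv}\tilde X_u\tilde X_v\le\alpha^2\opt$. With \eqref{eq:tail}, this gives $\log Y\le\Lambda\alpha^2\opt+N\log3$.

For the lower bound, let $x$ attain $\opt$ and tilt the copy at $v$ by $e^{s_1x_vX_v}$. The tilted mean of $X_v$ is $x_v\psi'(s_1)$. The relative entropy of each tilt is $s_1\psi'(s_1)-\psi(s_1)\le12s_1$. The Gibbs variational principle gives
\[\log Y\ge\Lambda\psi'(s_1)^2\,\opt-12s_1N.\]
Since $\psi'(s_1)\ge\psi(s_1)/s_1\ge\max\{0,\alpha-3\eta\}$, this proves \eqref{eq:Y}.
\end{proof}

\section{Connecting the Gadgets}\label{sec:links}

The quantity $Y$ couples every terminal to all terminals of the adjacent gadgets. We replace this interaction by a sparse random one. The comparison is a Poisson interpolation of the kind used for diluted spin glasses \cite{FL}.

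\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $\eta$ be a sufficiently small absolute multiple of $\eps$. Take $K,F,\Lambda,\hat\alpha$ from Lemmas~\ref{lem:gadget} and~\ref{lem:spin}. Let $\ell$ be the least odd positive integer with $\tau:=\theta^\ell\le\eta$. Since $\beta\le1/\eps$, we have $\ell=O_\eps(1)$. If $\ell=1$, then $\tau\Delta>1$. If $\ell>1$, then $\theta>\eta$, $\tau>\eta^3$ and $\Delta\le3/\eta$. In both cases $\tau\Delta\ge\eta^3$.

\emph{The construction.} A \emph{link} $L$ is a pair of terminals, one in each of two gadgets that are adjacent in $H$. Let $\sigma_L$ be the product of their spins. Put $\lambda=\Lambda/(\tau\delta T^2)$, so that
\begin{equation}\label{eq:lambda}
\lambda\tau\sum_L\sigma_L=\Lambda\sum_{uv\in E(H)}X_uX_v,\qquad\lambda T\le\frac{\Lambda}{\tau\Delta K}\le\eta.
\end{equation}
Let $\Pi$ be a multiset that contains each link an independent Poisson$(\lambda)$ number of times. Two links \emph{conflict} if they share a terminal or join the same two vertices. Let $\Pi'$ consist of the members of $\Pi$ that conflict with no other member. Form $G$ from the $N$ gadgets by adding a path with $\ell$ edges for each link of $\Pi'$.

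The graph $G$ is simple and has maximum degree at most $\Delta$. It has $O_\eps(N(\delta^{-2}+\Delta))$ vertices, since $|\Pi'|\le NT$ and the paths have inner vertices only when $\Delta\le3/\eta$. Flip the right side of every gadget and sum out the inner vertices of the paths. By \eqref{eq:edge},
\begin{equation}\label{eq:ZG}
Z_G(B)=Z_F(B)^N\Big(\frac{(1+B)^\ell}2\Big)^{|\Pi'|}Q(\Pi'),\qquad Q(\Pi'):=\Big\langle\prod_{L\in\Pi'}(1-\tau\sigma_L)\Big\rangle.
\end{equation}
We show in three steps that $\E|\log Q(\Pi')-\log Y|=O(\eta\Lambda N)$.

\emph{Step 1: an a priori bound.} For $r\in[0,1]$, define $\Pi_r$ like $\Pi$ but with rate $r\lambda$, and put
\[w_r^\pm=\prod_{L\in\Pi_r}(1\pm\tau\sigma_L)\cdot\exp\Big(\pm(1-r)\lambda\tau\sum_L\sigma_L\Big),\qquad\av{f}_r^\pm=\frac{\av{fw_r^\pm}}{\av{w_r^\pm}}.\]
For each configuration, $\E w_r^\pm=\exp(\pm\Lambda\sum_{uv}X_uX_v)$. By GKS, $\av{w_r^+}\ge1$ and $|\av{\sigma_L}_r^-|\le\av{\sigma_L}_r^+$. Two applications of Jensen's inequality give
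\[\Lambda\sum_v\E\av{X_v^2}_r^+\le\E\log\big\langle w_r^+e^{\Lambda\sum_vX_v^2}\big\rangle\le\log\big\langle e^{\frac52\Lambda\sum_vX_v^2}\big\rangle.\]
By \eqref{eq:mgf} the right side is $O(\Lambda N)$. Since $H$ has degree at most $3$, it follows that
\begin{equation}\label{eq:apriori}
\sum_{uv\in E(H)}\E\av{X_uX_v}_r^+=O(N),\qquad\sum_u\sum_{v,v'\sim u}\E\av{X_vX_{v'}}_r^+=O(N).
\end{equation}

\emph{Step 2: interpolation.} Let $\varphi(r)=\E\log\av{w_r^-}$. Then $\varphi(0)=\log Y$ and $\varphi(1)=\E\log Q(\Pi)$. Differentiate the Poisson expectation and use $\log(1-x)+x\ge-x^2$ for $|x|\le1/2$:
\[\varphi'(r)=\lambda\sum_L\E\big[\log(1-\tau\av{\sigma_L}_r^-)+\tau\av{\sigma_L}_r^-\big]\ge-\lambda\tau^2\sum_L\E\av{\sigma_L}_r^+.\]
By \eqref{eq:lambda} and \eqref{eq:apriori}, this is at least $-O(\eta\Lambda N)$. The variable $\Gamma=\log Q(\Pi)-\log Y$ has $\E e^\Gamma=1$, so $\E\Gamma_+\le1$. Therefore $\E|\Gamma|=2\E\Gamma_+-\E\Gamma=O(\eta\Lambda N)$.

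\emph{Step 3: removing conflicts.} Write $\av{\cdot}^+_\Pi$ for $\av{\cdot}_1^+$ with link multiset $\Pi$. Delete the members of $\Pi\setminus\Pi'$ one at a time. By GKS, deleting $L$ changes $\log Q$ by at most $2\tau\av{\sigma_L}^+_{\Pi-L}$. For any links $L,L'$ we also have
\[\av{\sigma_L}^+_{\Pi+L'}\le\av{\sigma_L}^+_\Pi+\tau\av{\sigma_L\sigma_{L'}}^+_\Pi.\]
Sum over ordered pairs of conflicting members of $\Pi$ and apply the Mecke formula for Poisson processes. This gives
\[\E|\log Q(\Pi)-\log Q(\Pi')|\le2\tau\lambda^2\sum_{L,L'}\E\big[\av{\sigma_L}^+_\Pi+\tau\av{\sigma_L\sigma_{L'}}^+_\Pi\big],\]
where the sum is over ordered pairs of conflicting links, including $L=L'$. All terms are nonnegative, and we bound them in three groups.
\begin{itemize}
\item A link shares a terminal with at most $6T$ links, and it has the same two vertices as at most $T$ links. So the terms $\av{\sigma_L}^+_\Pi$ contribute at most $14\lambda T\Lambda\sum_{uv}\E\av{X_uX_v}^+_\Pi$.
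\item If $L$ and $L'$ share a terminal, its spin cancels in $\sigma_L\sigma_{L'}$. The terms $\tau\av{\sigma_L\sigma_{L'}}^+_\Pi$ of these pairs contribute at most $2\tau\lambda T\Lambda\sum_u\sum_{v,v'\sim u}\E\av{X_vX_{v'}}^+_\Pi$.
\item At most $\frac32NT^2\Delta^2$ pairs join the same two vertices. Their terms $\tau\av{\sigma_L\sigma_{L'}}^+_\Pi$ contribute at most $3N(\tau\lambda T\Delta)^2\le3N(\Lambda/K)^2\le3N$.
\end{itemize}
By \eqref{eq:lambda}, \eqref{eq:apriori} and $\eta\Lambda\ge1$, each group is $O(\eta\Lambda N)$.

\emph{Conclusion.} By Markov's inequality and \eqref{eq:Y}, with probability $0.99$,
\[\log Q(\Pi')=\Lambda\hat\alpha^2\big(2\,\MC(H)-|E(H)|\big)+O(\eta\Lambda N).\]
Since $F$ is bipartite, JS estimates $\log Z_F(B)$ within $1$. So \eqref{eq:ZG} gives a computable $a$ with $\log Z_G(B)=a+b\,\MC(H)+O(\eta bN)$, where $b=2\Lambda\hat\alpha^2\ge2c_0^2/\eta$. For our choice of $\eta$, this is an $\eps$-encoding.
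\end{proof}

\section{Encoding Far from the Threshold}\label{sec:far}

We first build a model with weak interactions of both signs, then remove the signs, and finally remove the weights. The first step measures a Euclidean norm through signed sums of coordinates. This device appears in hardness proofs for Grothendieck-type problems \cite{BRS}, and we implement it with the randomized Hadamard transform of \cite{AC}.

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $\eta$ be a sufficiently small absolute multiple of $\eps$, and let $C_0$ be sufficiently large in terms of $\eta$. Put
\[r=\Big\lceil\frac{10^4}{\eta\beta^2D}\Big\rceil,\qquad k=\Big\lfloor\frac{\eta^2D}{24r}\Big\rfloor,\qquad\gamma=\sqrt{\eta/k}.\]
Since $\beta D\ge C_0$ and $\beta^2D\le1$, we have $k\ge1$. Consequently
\begin{equation}\label{eq:rk}
\eta^2D/48\le rk\le\eta^2D/24,\qquad r^2k\ge144\eta/\beta^2,\qquad3\gamma/r\le\beta/4.
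\end{equation}
Let $M$ be the power of two in $[rk/\eta^2,2rk/\eta^2)$, and put $b_0=M\gamma^2\ge r/\eta$. If $N<k$, replace $H$ by $\lceil k/N\rceil$ disjoint copies of itself; an $\eps$-encoding of the union gives one of $H$. This adds at most $k$ to $N$. So assume $N\ge k$, orient the edges of $H$, and split them into $q\le3N/k$ \emph{batches} of at most $k$ edges.

\emph{Step 1: a signed model.} Each vertex $v$ of $H$ gets a group of $r$ spins, whose average is denoted by $x_v$. Each batch gets $M$ auxiliary spins $\omega_i$ and a $\pm1$ matrix $\Xi$, with a row for each auxiliary spin and a column for each edge of the batch. To form $\Xi$, take distinct columns of an $M\times M$ Hadamard matrix and multiply them by independent uniform signs. Define $J$, with zero diagonal, by
\[\tfrac12\sigma^TJ\sigma=\sum_i\omega_ig_i,\qquad g_i=\gamma\sum_{e=uv}\Xi_{ie}(x_u-x_v).\]
Here $i$ ranges over all auxiliary spins and $e$ over the batch of $i$. By \eqref{eq:rk}, the entries of $J$ are at most $\beta/4$ in absolute value.

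Summing out the auxiliary spins gives $Z(J,0)=2^{qM}\sum\prod_i\cosh g_i$, where the sum is over the $2^{rN}$ assignments to the groups. By orthogonality and convexity,
\[\sum_ig_i^2=b_0\sum_{uv\in E(H)}(x_u-x_v)^2\le4b_0\MC(H),\]
with equality when $x\in\{\pm1\}^{V(H)}$ is a maximum cut. For a fixed maximum cut, $\E g_i^4\le3(4\gamma^2k)^2=48\eta^2$, so $\E\sum_ig_i^4=O(\eta b_0N)$. Now use $g^2/2-g^4/12\le\log\cosh g\le g^2/2$ and $rN\le\eta b_0N$. With probability $0.99$,
\begin{equation}\label{eq:ZJ}
\log Z(J,0)=qM\log2+2b_0\MC(H)+O(\eta b_0N).
\end{equation}

\emph{Step 2: removing the signs.} Take two copies of this model, with joint matrix $\hat J=J\oplus J$. They have $n'\le14rN/\eta^2$ spins in total, which is within the bound in the lemma. For each batch, form a \emph{block} $P$ from its auxiliary spins and the groups of the endpoints of its edges, in both copies. Then $|P|\le8rk/\eta^2\le D/3$, and each spin lies in at most three blocks. For $i\ne j$ put
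\[p_{ij}=\tfrac14\,|\{P:i,j\in P\}|-\hat J_{ij}/\beta.\]
If $\hat J_{ij}\ne0$, then $i$ and $j$ share a block. So $p_{ij}\in[0,1]$, and each $i$ has $p_{ij}>0$ for at most $D$ values of $j$. Writing $S_P=\sum_{i\in P}\sigma_i$, we have
\begin{equation}\label{eq:p}
-\beta\sum_{i<j}p_{ij}\sigma_i\sigma_j=\tfrac12\sigma^T\hat J\sigma-\frac\beta8\sum_PS_P^2+\frac\beta8\sum_P|P|.
\end{equation}

Let $Z'=\sum_\sigma\exp(\frac12\sigma^T\hat J\sigma-\frac\beta8\sum_PS_P^2)$. Clearly $Z'\le Z(J,0)^2$. For a lower bound, classify the configurations of one copy by the vector $\mathbf s$ of their spin sums in the blocks. There are at most $D^q$ classes, and their weights satisfy $Z_{\mathbf s}=Z_{-\mathbf s}$. The configurations with all $S_P=0$ give
\[Z'\ge\sum_{\mathbf s}Z_{\mathbf s}Z_{-\mathbf s}\ge D^{-q}Z(J,0)^2\]
by the Cauchy--Schwarz inequality. The hypotheses imply $D\ge C_0^3$, so $3\log D\le rk$ by \eqref{eq:rk}. Hence $|\log Z'-2\log Z(J,0)|\le q\log D\le rN$.

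\emph{Step 3: removing the weights.} Let $G$ contain each pair $ij$ independently with probability $p_{ij}$. Its maximum degree is at most $D$. At most $n'D/2$ pairs have $p_{ij}>0$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{n'+1}e^{-4n'}\ge0.99$,
\[\Big|\sum_{i<j}\big((A_G)_{ij}-p_{ij}\big)\sigma_i\sigma_j\Big|\le n'\sqrt D\qquad\text{for all }\sigma.\]
Replacing $p$ by $A_G$ then changes the logarithm of the partition function by at most $\beta\sqrt D\,n'\le n'/\sqrt{C_0}\le rN$.

Combining this with \eqref{eq:edge}, \eqref{eq:ZJ} and \eqref{eq:p}, we obtain $\log Z_G(B)=a+4b_0\MC(H)+O(\eta b_0N)$, where $a=2qM\log2+\frac\beta8\sum_P|P|-\beta|E(G)|$. This is an $\eps$-encoding.
\end{proof}

\section{Hardness Results}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
If $\beta>1/\eps$, take $G=H$. Indeed, $\log Z_H(B)$ is within $N\log2$ of $2\beta(\MC(H)-|E(H)|)$. So assume $\beta\le1/\eps$, and let $C_0$ be as in Lemma~\ref{lem:far}.

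Suppose first that $\delta\le1$. Then $\kappa\le\min\{\delta^2,4/d\}$, and Lemma~\ref{lem:near} gives $O_\eps(N/\kappa)$ vertices.

Suppose next that $\delta>1$, and that $d\theta\le C_0$ or $\beta>C_0^{-2}$. Put $d'=\lfloor2/\theta\rfloor$. Then $2\le d'<d$ and $4/3<d'\theta\le2$. Lemma~\ref{lem:near} with degree bound $d'+1$ gives $O_\eps(N/\theta)$ vertices. Either assumption implies $\kappa=O_\eps(\theta)$, so this suffices.

In the remaining case, $d\theta>C_0$ and $\beta\le C_0^{-2}$. Put $D=\min\{\Delta,1/(C_0\beta^2)\}$. Then $\beta D\ge C_0$ and $\kappa/C_0\le\beta^2D\le1/C_0$, and Lemma~\ref{lem:far} gives the result.
\end{proof}

We use the PCP theorem with quasilinear size \cite{Dinur}, followed by the linear-size reductions to bounded-degree Max-Cut of \cite{PY,AK}. Together they give an absolute constant $\eps_0\in(0,1)$ and a polynomial-time map from 3CNF formulas with $s$ clauses to pairs $(H,t)$. Here $H$ has maximum degree at most $3$ and $N\le s(\log s)^{O(1)}$ vertices. If the formula is satisfiable then $\MC(H)\ge t$, and otherwise $\MC(H)\le t-5\eps_0N$.

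\begin{proof}[Proofs of Theorems~\ref{thm:hard} and~\ref{thm:sat}]
Let $C=C(\eps_0)$ and $c=\eps_0/(4C)$. Given $(H,t)$ with $N$ large, find the least $n\ge N$ with $n\kappa_n\ge2CN$. Then $n=\poly(N)$. In the setting of Theorem~\ref{thm:sat}, $n=N^{1/\xi+o(1)}$.

Let $H'$ consist of $\lfloor n\kappa_n/(2CN)\rfloor$ disjoint copies of $H$. Its number $N'$ of vertices lies between $n\kappa_n/(4C)$ and $n\kappa_n/(2C)$. In time $\poly(n)$, Theorem~\ref{thm:reduction} gives an $\eps_0$-encoding of $H'$ with at most $n/2+C\Delta_n\le n$ vertices. Add isolated vertices until there are exactly $n$, increasing $a$ by $\log2$ for each.

We have $cn\kappa_n\le\eps_0bN'$. So an approximation of $Z_G(B_n)$ within a factor $\exp(cn\kappa_n)$ determines $\MC(H')$ within $2\eps_0N'$, and hence $\MC(H)$ within $2\eps_0N$. This decides the formula with probability at least $3/4-1/10$, which can be amplified. A polynomial-time approximation therefore gives $NP\subseteq BPP$, and so $NP=RP$. An approximation in time $\exp(O(n^{\xi'}))$ gives total time $\exp(s^{\xi'/\xi+o(1)})$.
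\end{proof}

\section{The Algorithms}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. Exhaustive summation takes time $2^n\poly(n)$. So it suffices to achieve the first term of the minimum when $\delta\le1/2$, and the second when $d\theta^2\le1$. The final assertion of the theorem follows from $d\theta^2>1/d$.

\subsection{Near the Threshold}

The conversion of a response bound into a covariance bound in the next lemma is due to Ju, Liu and Yin \cite[Lemma 2.3]{JLY}. We include the short proof for our setting.

\begin{lemma}\label{lem:cov}
For $J$ and $h$ as in Lemma~\ref{lem:response}, on $n$ vertices, $\|\Cov(\mu_{J,h})\|=O(n\delta_++\sqrt n)$.
\end{lemma}

\begin{proof}
Let $x$ have at most $k$ nonzero entries, all in $[-1,1]$. Put $\rho=\max\{\sqrt{\delta_+},k^{-1/4}\}$ and $s=1/(k\rho)\le\rho^3$. By Lemma~\ref{lem:response}, adding $tx$ to the fields, with $|t|\le s$, moves the mean of $x\cdot\sigma$ by at most $12k\rho$. Integrating in $t$ shows that $f=x\cdot\sigma-\av{x\cdot\sigma}_{J,h}$ satisfies $\av{\cosh(sf)}_{J,h}\le e^{12}$. So $x\cdot\sigma$ has standard deviation $O(1/s)=O(k\sqrt{\delta_+}+k^{3/4})$.

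Now let $x$ be a unit vector, and sort its entries by decreasing absolute value. Those with rank in $[2^j,2^{j+1})$ are at most $2^{-j/2}$ in absolute value. By the triangle inequality, the standard deviation of $x\cdot\sigma$ is at most
\[\sum_{2^j\le n}O\big(2^{j/2}\sqrt{\delta_+}+2^{j/4}\big)=O\big(\sqrt{n\delta_+}+n^{1/4}\big).\qedhere\]
\end{proof}

We use the following bound of Chen and Eldan \cite{CE}. Suppose that $J$ is positive semidefinite and $\|\Cov(\mu_{tJ,h})\|\le\chi(t)$ for all $h$ and all $t\in[0,1]$. Then the Glauber dynamics for $\mu_{J,0}$ has spectral gap at least $\frac1{2n}\exp(-\|J\|\int_0^1\chi(t)\,dt)$.

Let $0<\delta\le1/2$, so that $\theta\le3/4$. Take $J=\beta(\Delta I-A_G)$, which is positive semidefinite and has norm $O(1)$. The model with matrix $tJ$ has parameter $\delta(t)=d\tanh(t\beta)-1$, and $\delta'(t)\ge d\beta(1-\theta^2)\ge7/16$. Lemmas~\ref{lem:response} and~\ref{lem:cov}, with the substitution $y=\delta(t)$, give
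\[\int_0^1\chi(t)\,dt=O\Big(\int_{-1}^0\min\{1/|y|,\sqrt n\}\,dy+\int_0^\delta(ny+\sqrt n)\,dy\Big)=O(\log n+n\delta^2).\]
So the Glauber dynamics mixes in time $\poly(n)e^{O(n\delta^2)}$ on $G$ and on each of its subgraphs. Add the edges of $G$ one at a time. Each ratio of consecutive partition functions is the expectation of a variable with values in $[B,1]\subseteq[1/7,1]$. Estimating these ratios by sampling gives the first bound.

\subsection{Below the Kesten--Stigum Threshold}

When $d\theta^2\le1$, we have $\beta=O(\theta)$, and so $\|\beta A_G\|_F^2=O(nd\theta^2)$. The second bound therefore follows from the next lemma. As in \cite{KLR}, we use a grid for the large positive eigenvalues and an optimized tilt for the large negative ones. Counting grid points in an $\ell_1$-ball gives the smaller logarithm.

\begin{lemma}\label{lem:frob}
Let $J$ be a symmetric $n\times n$ matrix with $\|J\|_F^2\le k$, where $k\ge1$ is an integer. Then $Z=Z(J,0)$ can be approximated within a factor $1\pm\eps$ in randomized time $\poly(n,1/\eps)(2+n/k)^{O(k)}$.
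\end{lemma}

\begin{proof}
Write $J=J_0+U^TU-V^TV$ with $\|J_0\|\le1/4$. The rows of $U$ and $V$ are orthonormal eigenvectors for the eigenvalues $\nu>1/4$ and $\nu<-1/4$ respectively, scaled by $\sqrt{|\nu|}$. There are at most $16k$ such eigenvalues, and their absolute values sum to at most $4k$.

The spectrum of $J_0$ lies in an interval of length $1/2$. By \cite{EKZ,AJKPV}, for every $h$ we have $\Cov(\mu_{J_0,h})\preceq2I$, and the Glauber dynamics for $\mu_{J_0,h}$ mixes in time $O(n\log n)$. By self-reducibility, $Z(J_0,h)$ has an FPRAS.

Let $w(\sigma)=e^{\sigma^TJ\sigma/2}$ and define
\[w_{y,z}(\sigma)=w(\sigma)\exp\big(-\tfrac12\|U\sigma-y\|^2+\tfrac12\|V\sigma-z\|^2\big),\qquad Z_{y,z}=\sum_\sigma w_{y,z}(\sigma).\]
Up to an explicit factor, $w_{y,z}$ is the weight of $\mu_{J_0,h}$ with $h=U^Ty-V^Tz$. Denote its expectation by $\av{\cdot}_{y,z}$. By Cauchy--Schwarz, $\|U\sigma\|_1$ and $\|V\sigma\|_1$ are at most $2\sqrt{kn}$. Let $\mathcal Y$ and $\mathcal Z$ be the sets of integer vectors, of the respective dimensions, with $\ell_1$-norm at most $R=\lceil2\sqrt{kn}+8k\rceil$. Each has size at most $2^{16k}\binom{R+16k}{16k}=(2+n/k)^{O(k)}$.

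Fix $y$. The function $z\mapsto\log Z_{y,z}$ has gradient $z-V\av{\sigma}_{y,z}$. Its Hessian lies between $I$ and the diagonal matrix $I+2VV^T$. At its minimizer $z^*=V\av{\sigma}_{y,z^*}$, Jensen's inequality gives
\[Z\ge Z_{y,z^*}\big\langle e^{-\|V\sigma-z^*\|^2/2}\big\rangle_{y,z^*}\ge e^{-4k}Z_{y,z^*}.\]
Rounding $z^*$ to a nearest integer vector gives a point of $\mathcal Z$ and increases $\log Z_{y,z}$ by at most $3k$. So by estimating all the $Z_{y,z}$ we find, for each $y\in\mathcal Y$, a point $z(y)$ with $Z_{y,z(y)}\le e^{8k}Z$.

Put $\bar w=\sum_{y\in\mathcal Y}w_{y,z(y)}$. The term with $y$ nearest to $U\sigma$ shows that $w(\sigma)/\bar w(\sigma)\le e^{2k}$. Moreover,
\[Z=\sum_{y\in\mathcal Y}Z_{y,z(y)}\,\av{w/\bar w}_{y,z(y)}.\]
Estimate each $Z_{y,z(y)}$ with relative error $\eps/4$. Estimate each expectation by sampling, with additive error $\eps e^{-8k}/(4|\mathcal Y|)$. After amplifying the success probabilities, this takes time $\poly(n,1/\eps,|\mathcal Y|,|\mathcal Z|,e^k)$ and gives $Z$ within a factor $1\pm\eps$.
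\end{proof}

\end{document}
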